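\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Private Decentralized Optimization\\ with Optimal Gradient Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private decentralized learning consumes records, communication rounds, and
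gradient evaluations. We determine the last of these costs for smooth
nonconvex losses. For $n\ge2$ nodes with $N$ records each, unit problem
constants, and $nN\gtrsim\alpha^{-2}$, the number of evaluations needed to reach
gradient norm $\alpha$ in dimension $d$ with an $(\varepsilon,\delta)$-private
transcript is
\[
\widetilde\Theta\Big(\alpha^{-3}+\min\Big\{\sqrt{nd}\,\alpha^{-2},\
\big(\sqrt d+\tfrac{d}{N\varepsilon}\big)\alpha^{-3}\Big\}\Big).
\]
Our algorithm attains this count as soon as
$nN^2\varepsilon^2\gtrsim d/\alpha^3$, and it improves the recent PRDO guarantee
polynomially in all three resources. The lower bound holds for inverse-polynomial
$\delta$ and at least logarithmic $d$. It covers fully interactive protocols whose
nodes may compute on their own records without any privacy constraint.
\end{abstract}

\section{Introduction}
In decentralized learning, $n$ nodes with $N$ records each fit a
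$d$-dimensional model by exchanging messages with their neighbors. Under
differential privacy (DP), a message must hide every record in the batch that
produced it. Small batches therefore give very noisy messages, however large the
data set is, and privacy may cost computation as well as data. This paper
measures that cost. In this section $\alpha$ is the target gradient norm,
problem constants equal one, and logarithms are suppressed.

Fan, Luo, and Zhang~\cite{fan} introduced PRDO, which combines Exact
Diffusion~\cite{yuan} with recursive momentum~\cite{storm} and needs no bound on
heterogeneity. The privacy term of their main theorem has one part that decreases
with $N$ and one that decreases with the batch size. The first requires
$nN^2\varepsilon^2\gtrsim d/\alpha^4$. The second requires
$\sqrt{nd}/(\varepsilon\alpha^{7/2})$ gradient evaluations. Both requirements
worsen on poorly connected networks.

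Gradient differences are known to lower the data requirement to $d/\alpha^3$, with
a trusted curator~\cite{arora,tran,diff2,srm} and with an untrusted
server~\cite{lgr}. A curator can sometimes do better with an exponential-time warm
start~\cite{luw}. The closest computational results are due to Arora et
al.~\cite{arora}. Their Private SpiderBoost meets the $d/\alpha^3$ requirement with
$\alpha^{-3}+\sqrt d/(\varepsilon\alpha^{5/2})$ evaluations. Their single-pass
tree method uses $\alpha^{-3}+\sqrt d/(\varepsilon\alpha^{2})$ evaluations but needs
that many records. A count of $\alpha^{-3}$ is reported for DP-SRM~\cite{srm}, whose
subsampling analysis needs a noise multiplier bounded away from zero and
therefore restricts $d$.

The lower bounds we know do not decide whether these factors of $d$ are necessary.
Those for nonconvex losses are nonprivate~\cite{arjevani,peng}. Menart and
Nikolov~\cite{mn} bound the gradient complexity of private \emph{convex}
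minimization. For excess risk $\alpha$ they obtain a term $\sqrt d/\alpha$ with smooth
losses, and a stronger bound with nonsmooth losses when the oracle itself is private.

We make three contributions, summarized in Table~\ref{tab}.

\noindent\textbf{(i)} We give Private Multilevel Decentralized Optimization (PMDO),
which chooses both the number of working nodes and their batch size according to
the length of each gradient difference.

\noindent\textbf{(ii)} Under assumptions implied by those of~\cite{fan}, PMDO meets
the $d/\alpha^3$ data requirement with the gradient count displayed in the
abstract. Neither depends on the network. Even for $n=1$, this
improves the dimension-dependent cost of Private SpiderBoost by a factor
$1/(\varepsilon\sqrt\alpha)$.

\noindent\textbf{(iii)} We prove that this count is optimal in $\alpha,d,n,N$, and
$\varepsilon$ among all interactive protocols on two or more nodes.

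\begin{table}[h]
\centering\small
\caption{Resources for gradient norm $\alpha$, with spectral gap $g=1-\lambda$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
Method & Data $nN^2\varepsilon^2$ & Gradient evaluations & Rounds\\
\midrule
PRDO~\cite{fan} & $d/(g\alpha^4)$ & $\sqrt{nd}/(\varepsilon g^{5/4}\alpha^{7/2})$ & $g^{-3/2}\alpha^{-3}$\\
SpiderBoost~\cite{arora}, $n=1$ & $d/\alpha^3$ & $\alpha^{-3}+\sqrt d/(\varepsilon\alpha^{5/2})$ & --\\
Tree method~\cite{arora}, $n=1$ & $d/\alpha^4+\varepsilon^2/\alpha^6$ & $\alpha^{-3}+\sqrt d/(\varepsilon\alpha^{2})$ & --\\
PMDO (Theorem~\ref{thm:upper}) & $d/\alpha^3$ & $\cK\le\alpha^{-3}+\sqrt{nd}/\alpha^2$ & $g^{-1/2}\alpha^{-2}$\\
Lower bound (Theorem~\ref{thm:lower}) & -- & $\cK$ & --\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem and Preliminaries}
\subsection{Problem formulation}
We keep the setting of~\cite{fan}. Record $r$ of node $i$ defines a loss
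$\ell_{ir}:\R^d\to\R$. Starting from a public point $x^0$, the nodes seek an
approximate stationary point of
\[
f(x)=\frac1{nN}\sum_{i=1}^n\sum_{r=1}^N\ell_{ir}(x).
\]
The data of different nodes may be unrelated. A \emph{gradient evaluation}, or query,
gives node $i$ the pair $(\ell_{ir}(x),\nabla\ell_{ir}(x))$ for an $x$ and $r$ of its
choice. We count evaluations over the whole network. We write
$\clip_C(w)=w/\max\{1,\|w\|/C\}$.

\subsection{Differential privacy preliminaries}
Two data sets are adjacent if one results from the other by emptying a single
slot. An empty slot has zero loss. Throughout, $0<\varepsilon\le1$ and $0<\delta<1/2$.

\begin{definition}[Record-level privacy]
Let $\Pi(D)$ consist of all messages and public coins on data set $D$. A protocol is
$(\varepsilon,\delta)$-DP if
$\Pr[\Pi(D)\in O]\le e^\varepsilon\Pr[\Pi(D')\in O]+\delta$
for all adjacent $D,D'$ and measurable $O$.
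\end{definition}

We use three standard facts.
\begin{itemize}
\item[(P1)] If $0<\varepsilon_0<1$ and $z^2>2\log(1.25/\delta_0)$, Gaussian noise with
standard deviation $z/\varepsilon_0$ times the Euclidean sensitivity gives
$(\varepsilon_0,\delta_0)$-DP~\cite[Thm.~A.1]{dr}.
\item[(P2)] Secret Poisson sampling at rate $p$ turns $(\varepsilon_0,\delta_0)$-DP into
$(\log(1+p(e^{\varepsilon_0}-1)),p\delta_0)$-DP~\cite{bbg}. For $\varepsilon_0\le1$ this implies
$(2p\varepsilon_0,\delta_0)$-DP.
\item[(P3)] An adaptive composition of $(\varepsilon_t,\delta_t)$-DP mechanisms with
$V=\sum_t\varepsilon_t^2$ is $(V+\sqrt{2V\log(1/\delta')},\,\delta'+\sum_t\delta_t)$-DP for
every $\delta'\in(0,1)$~\cite{kov}.
\end{itemize}

\section{Proposed Algorithm}
PMDO takes bounds $G,L,\Delta$ on the record gradients, the smoothness, and the initial
gap, and a target $0<\alpha\le\min\{G,L\Delta/G\}$. Let $Q$ be the least power of two
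with $Q\ge G/\alpha$, and let $T$ be the least multiple of $Q$ with $T\ge L\Delta/\alpha^2$.
Then $Q\le2G/\alpha$ and $T\le3L\Delta/\alpha^2$. Put $\Lambda=\log(16T/\delta)$. For each
\emph{level} $q\in\{1,2,4,\ldots,Q\}$, set
\begin{equation}\label{eq:par}
n_q=\min\Big\{n,\ q^2\Big(1+\frac{128\Lambda^3d}{N^2\varepsilon^2}\Big)\Big\},\qquad
b_q=\min\Big\{N,\ \frac{q^2}{n_q}+q\sqrt{\frac{2\Lambda d}{n_q}}\Big\}.
\end{equation}

The routine $\Est(w,q)$ estimates the mean of a family $w=(w_{ir})$. Each node is
activated independently with probability $n_q/n$ by a public coin. An active node
draws a secret Poisson batch $\mathcal B_i$ at rate $b_q/N$ and releases
\begin{equation}\label{eq:rel}
\frac1{b_q}\sum_{r\in\mathcal B_i}\clip_{q\alpha}(w_{ir})+\xi_i,\qquad
\xi_i\sim\mathcal N\Big(0,\frac{n_q\alpha^2}{d}I_d\Big).
\end{equation}
Only the sampled $w_{ir}$ are computed. The routine returns the sum of the releases
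divided by $n_q$. In place of gossip, the nodes form and distribute this sum along a
breadth-first spanning tree of the network. No node is trusted, and inactive nodes
only relay.

\begin{algorithm}[h]
\caption{PMDO}\label{alg}
\begin{algorithmic}[1]
\For{$a=1,2$, independently, each starting at $x^0$}
\For{$t=0,\ldots,T-1$}
\State $q\gets\gcd(t,Q)$, with $\gcd(0,Q)=Q$.
\State If $q=Q$, set $v^t\gets\Est\big((\nabla\ell_{ir}(x^t)),Q\big)$.
\State If $q<Q$, set $v^t\gets v^{t-q}+\Est\big((\nabla\ell_{ir}(x^t)-\nabla\ell_{ir}(x^{t-q})),q\big)$.
\State $x^{t+1}\gets x^t-(\alpha/L)\,v^t/\|v^t\|$, with $0/0=0$.
\EndFor
\State Choose $\hat x_a$ uniformly from $x^0,\ldots,x^{T-1}$ by a public coin.
\State $\hat v_a\gets\Est\big((\nabla\ell_{ir}(\hat x_a)),Q\big)$.
\EndFor
\State Return the candidate $\hat x=\hat x_a$ with the smaller $\|\hat v_a\|$.
\end{algorithmic}
\end{algorithm}

Normalized recursive steps come from SPIDER~\cite{spider}, dyadic gradient differences
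from~\cite{asi,arora}, and selection among independent runs from~\cite{gl}. What is
specific to PMDO is the allocation~\eqref{eq:par}. Frequent short differences use few nodes and
few records, while the rare long ones receive most of the privacy budget.

\section{Analysis}
We state the assumptions, establish privacy, bound the error and cost, and then
show that the gradient count cannot be improved.

\begin{assumption}[Record losses]\label{as:loss}
Each $\nabla\ell_{ir}$ is $L$-Lipschitz and has norm at most $G$.
\end{assumption}
\begin{assumption}[Initial gap]\label{as:gap}
$f(x^0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}[Network]\label{as:net}
The graph supports a symmetric, doubly stochastic, positive semidefinite matrix $W$
whose second-largest eigenvalue is $\lambda<1$.
\end{assumption}

These follow from the hypotheses of~\cite{fan}, with $L=L_s$ and $G=C_g$. Indeed, the first
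PRDO iterate has a positive density on $\R^d$, and each record is then sampled with positive
probability. Almost surely inactive clipping therefore forces $\|\nabla\ell_{ir}\|\le C_g$
everywhere. We do not need the further threshold $C_\Delta$ assumed there.

\subsection{Privacy analysis}
A release at level $q$ has privacy parameter $\varepsilon_q=(2q/N)\sqrt{2\Lambda d/n_q}$, and a
given node makes it with probability $n_q/n$. The expected squared cost is thus independent
of $n_q$. Work can be concentrated on fewer nodes at no loss, provided that a single
release stays within the budget.

\begin{lemma}[Transcript privacy]\label{lem:priv}
If
\begin{equation}\label{eq:data}
nN^2\varepsilon^2\ge2^{14}\Lambda^2\,\frac{d\,GL\Delta}{\alpha^3},
\end{equation}
then Algorithm~\ref{alg} is $(\varepsilon,\delta)$-DP for arbitrary differentiable losses. The
same guarantee holds for the view of an honest-but-curious node with respect to records held
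elsewhere.
\end{lemma}

\subsection{Convergence and privacy}
Define
\begin{equation}\label{eq:K}
\cK=\frac{L\Delta}{\alpha^2}\Bigg[
\underbrace{\min\Big\{\frac G\alpha,\sqrt{nN}\Big\}}_{\text{sampling}}
+\underbrace{\min\Big\{\sqrt{nd},\ \frac G\alpha\Big(\sqrt d+\frac d{N\varepsilon}\Big)\Big\}}_{\text{privacy}}\Bigg].
\end{equation}

\begin{theorem}[Private convergence]\label{thm:upper}
Under Assumptions~\ref{as:loss}--\ref{as:net}, let $0<\alpha\le\min\{G,L\Delta/G\}$
satisfy~\eqref{eq:data}. Then Algorithm~\ref{alg} is $(\varepsilon,\delta)$-DP and
\[
\E\|\nabla f(\hat x)\|^2=\cO\big(\alpha^2\log(4G/\alpha)\big).
\]
It makes $\cO(\Lambda^3\cK)$ gradient evaluations in expectation. It uses
$\cO\big(L\Delta\log(2n)/(\alpha^2\sqrt{1-\lambda})\big)$ rounds, with at most one $d$-vector per
edge per round. All hidden constants are absolute.
\end{theorem}

\begin{remark}[Comparison with PRDO]
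Take $G=L=\Delta=1$. The sensitivity scale in~\cite{fan} obeys $S_\gamma\ge\gamma C_g$. With
horizon $T_0$ and batch size $b$, the bound of~\cite[Thm.~1]{fan} is therefore at least of order
\[
\frac1{(1-\lambda)T_0^{2/3}}+\frac{dT_0^{2/3}}{nN^2\varepsilon^2}+\frac{d}{nb^2\varepsilon^2T_0^{1/3}}.
\]
Making each term at most $\alpha^2$ gives the first row of Table~\ref{tab}, where the gradient
count is $nbT_0$. With the same budgets of $T_0$ rounds and $nbT_0$ evaluations,
Theorem~\ref{thm:upper} gives squared gradient norm
\[
\widetilde\cO\Big(\frac1{\sqrt{1-\lambda}\,T_0}+\frac1{(nbT_0)^{2/3}}
+\frac{\sqrt{d/n}}{bT_0}+\Big(\frac d{nN^2\varepsilon^2}\Big)^{2/3}\Big),
\]
in which no term grows with $T_0$.
\end{remark}

\subsection{Optimality}
A \emph{protocol with $R$ turns} lets the nodes act in a fixed order. In its turn, a node makes
finitely many adaptive queries to its own records and posts a message of any size, which
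everyone can read. It may use private coins and everything it has seen. Its queries stay
secret. Public coins are treated as a message, and the output is a function of the messages.
Any method with $R'$ rounds on any graph fits this model with $R=\cO(nR')$.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let
$\Lambda_0=\log(nNdRG/\alpha)$, and suppose that
\[
n\ge2,\quad d\ge C\Lambda_0,\quad \delta\le\frac1{8n^2N^2d},\quad
CG\alpha\le L\Delta\le G^2,\quad C\Lambda_0\le\frac{G^2}{\alpha^2}\le\frac{nN}C.
\]
Consider a protocol with $R$ turns that is $(\varepsilon,\delta)$-DP on data sets satisfying
Assumption~\ref{as:loss}. Suppose that, whenever Assumption~\ref{as:gap} also holds, it makes at
most $K$ queries in expectation and achieves $\|\nabla f(\hat x)\|\le\alpha$ with probability at
least $1/2$. Then $K\ge\cK/(C\sqrt{\Lambda_0})$.
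\end{theorem}

The proof hides about $L\Delta/(G\alpha)$ random directions that must be found in order. Opposite
offsets prevent either half of the network from finding a direction alone, so order $d$ nats
about each direction must pass through the transcript. A tracing argument shows that each record
read contributes only about $(\alpha/G)^2\min\{\sqrt d/h,N\varepsilon\}$ nats, where $hG$ is the
scale of the heterogeneity in the instance.

Several ingredients are borrowed. Hidden valleys go back to~\cite{vavasis,bm}, and gated chains
with a soft projection to~\cite{carmon,arjevani}. Directions spread weakly over all
records, with an information bound for each stage, appear in~\cite{peng}. Tracing by correlation
with the score is from~\cite{dssuv,cwz}. The Fisher information of private transcripts is studied
in~\cite{bco,ccv} and related to entropy in~\cite{co}. The new step is an information bound that
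is linear in the number of records \emph{read}, although that number is secret and adaptive
(Lemma~\ref{lem:info}).

\begin{remark}[Scope]
For inverse-polynomial $\delta$ and polynomially many rounds, the two theorems match up to
logarithms wherever both apply. For example, two nodes with unit constants and
$d\ge\alpha^{-2}$ need $\widetilde\Theta(\sqrt d/\alpha^2)$ evaluations, and polynomially more data
does not reduce this. Three cases are not settled. Theorem~\ref{thm:lower} does not cover $n=1$.
For $L\Delta>G^2$ it applies with $\Delta$ replaced by $G^2/L$, leaving a factor $L\Delta/G^2$. For
$nN\lesssim G^2/\alpha^2$, condition~\eqref{eq:data} forces $d\lesssim N$, so $\cK$ reduces to the
usual nonprivate count $\sqrt{nN}L\Delta/\alpha^2$, and we prove no matching bound.
\end{remark}

\paragraph{Conclusions.}
PMDO improves the PRDO guarantee in data, rounds, and gradient evaluations, and its gradient
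count is optimal up to logarithms in the range of Theorem~\ref{thm:lower}. Our results are
theoretical, and we report no experiments. It remains open whether a single curator, who
publishes only the final model, must pay the same computational cost.

\appendix
\section*{Proof appendices}
Algorithm~\ref{alg} calls $\Est$ exactly $2T+2\le4T$ times. At most $2T/q+2\le4T/q$ of these calls
are at level $q$.

\section{Privacy proof}
\begin{proof}[Proof of Lemma~\ref{lem:priv}]
\emph{Step 1: the budget of one node.}
Fix the node holding the changed record. Let $V$ be the sum of
$\varepsilon_q^2=8\Lambda dq^2/(n_qN^2)$ over the calls in which it is active, and put
$V_0=\varepsilon^2/(8\Lambda)$. The variable $V$ depends only on public coins. By
$TQ\le6GL\Delta/\alpha^3$ and~\eqref{eq:data},
\[
\E V\le\sum_q\frac{4T}q\cdot\frac{8\Lambda dq^2}{nN^2}\le\frac{64\Lambda dTQ}{nN^2}\le\frac{V_0}4.
\]
Terms with $n_q=n$ are deterministic. By~\eqref{eq:par}, the others are independent and at most
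$\mu=V_0/(2\Lambda)$. Their sum $V'$ satisfies $\E e^{V'/\mu}\le e^{2\E V'/\mu}$. Hence
$V\le2\E V+\mu\Lambda\le V_0$, except with probability at most $e^{-\Lambda}\le\delta/4$. Also, every
level satisfies $\varepsilon_q^2\le\max\{\mu,\E V\}<1$.

\emph{Step 2: one release.}
Since $q\sqrt{2\Lambda d/n_q}=N\varepsilon_q/2<N$, definition~\eqref{eq:par} gives
$\varepsilon_0:=N\varepsilon_q/(2b_q)<1$. For a fixed history and batch, \eqref{eq:rel} has sensitivity
at most $q\alpha/b_q$. Its noise has standard deviation $\sqrt{2\Lambda}/\varepsilon_0$ times this bound.
By (P1) it is $(\varepsilon_0,\delta/(8T))$-DP, and by (P2) the sampled release is
$(\varepsilon_q,\delta/(8T))$-DP.

\emph{Step 3: composition.}
Fix public coins with $V\le V_0$, and fix the data and private coins of all other nodes. The
transcript and the views of those nodes are then functions of the protected node's releases. By (P3)
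with $\delta'=\delta/4$, they are $(\varepsilon,3\delta/4)$-DP, because
$V_0+\sqrt{2V_0\Lambda}\le\varepsilon$. Averaging over the coins and adding the exceptional probability
from Step~1 completes the proof.
\end{proof}

\section{Convergence and cost}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Privacy is Lemma~\ref{lem:priv}.

\emph{Step 1: estimation error.}
Steps have length at most $\alpha/L$, and $G\le Q\alpha$. Thus $\|w_{ir}\|\le q\alpha$ in every call at
level $q$, and clipping changes nothing. Given the past, the call is unbiased. Its variance is the sum
of the contributions of node sampling, record sampling, and noise, and is at most
\[
\Big(1-\frac{n_q}n\Big)\frac{q^2\alpha^2}{n_q}
+\Big(1-\frac{b_q}N\Big)\frac{q^2\alpha^2}{n_qb_q}+\alpha^2\le3\alpha^2.
\]
Here we used that $n_q\ge q^2$ unless $n_q=n$, and $n_qb_q\ge q^2$ unless $b_q=N$. If time $t$ has level
$q<Q$, then time $t-q$ has level at least $2q$. So $e^t=v^t-\nabla f(x^t)$ is a sum of at most
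$\log_2(2Q)$ martingale differences, and $\E\|e^t\|^2\le3\alpha^2\log_2(2Q)$.

\emph{Step 2: descent.}
We have $\ip{\nabla f(x^t)}{v^t/\|v^t\|}\ge\|\nabla f(x^t)\|-2\|e^t\|$. Smoothness gives
\[
f(x^{t+1})\le f(x^t)-\frac\alpha L\|\nabla f(x^t)\|+\frac{2\alpha}L\|e^t\|+\frac{\alpha^2}{2L}.
\]
Summing and using $T\ge L\Delta/\alpha^2$, we find that $X_a=\|\nabla f(\hat x_a)\|$ satisfies
$\E X_a\le5\alpha\sqrt{\log_2(2Q)}$.

\emph{Step 3: selection.}
The selection rule ensures
\[
\|\nabla f(\hat x)\|\le\min\{X_1,X_2\}+\sum_{a=1,2}\|\hat v_a-\nabla f(\hat x_a)\|.
\]
Independence gives $\E\min\{X_1,X_2\}^2\le\E X_1\,\E X_2$. Together with Step~1, this proves the error
bound.

\emph{Step 4: gradient evaluations.}
A call at level $q$ makes at most $2n_qb_q$ evaluations in expectation. The total is at most
\[
8T\sum_q\Big[\min\Big\{\frac{nN}q,q\Big\}+\sqrt{2\Lambda dn_q}\Big]
\le8T\log_2(2Q)\Big[\min\{Q,\sqrt{nN}\}+\sqrt{2\Lambda dn_Q}\Big].
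\]
This is $\cO(\Lambda^3\cK)$ by~\eqref{eq:par} and $Q\le T$.

\emph{Step 5: rounds.}
A call takes a number of rounds at most twice the graph diameter. If $\lambda=0$, the graph is complete.
Otherwise, a scaled Chebyshev polynomial $p$ of degree $k$ has $p(1)=1$ and
$|p|\le2e^{-2k\sqrt{1-\lambda}}$ on $[0,\lambda]$. All entries of $p(W)$ are positive once this bound is
below $1/n$. The diameter is therefore $\cO(\log(2n)/\sqrt{1-\lambda})$.
\end{proof}

\section{The hard losses}
The remaining appendices prove Theorem~\ref{thm:lower}. We take $x^0=0$. The letter $c$ denotes positive
absolute constants, and $C$ is chosen last.

Fix $C^\infty$ functions $\Psi,\chi:\R\to[0,1]$. The function $\Psi$ is nondecreasing, zero on
$(-\infty,\frac14]$, and one on $[\frac12,\infty)$. The function $\chi$ is one on $[-\frac12,\frac12]$ and
zero outside $(-1,1)$. Let $0<\gamma\le1$, and let $J$ be an integer with $1\le J\le1/\gamma$. Define
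\[
\chi_k(s)=\chi(s-k)\ \ (0\le k<J),\qquad \chi_J(s)=\chi(\min\{s-J,0\}),\qquad
\vartheta(s)=s-\int_{-\infty}^{s-J}\Psi.
\]
Then $\vartheta(s)=s$ for $s\le J$, and $0\le\vartheta(s)\le J+1$ for $s\ge0$.

Let $m=\lfloor(d-1)/4\rfloor$. Write $x=(s,y_0,\ldots,y_3)\in\R\times(\R^m)^4$, ignoring any remaining
coordinates. Put $\rho(y)=y/\sqrt{1+\|y\|^2}$ and $\rho_j=\rho(y_{j\bmod4})$. Given vectors
$u_j,z_j\in\R^m$ for $1\le j\le J$, set $a_j=\ip{u_j}{\rho_j}$ and $a_0=a_{-1}=1$. With
$A=1+12\|\chi'\|_\infty$, define
\begin{align*}
\Gamma(x)&=\prod_{l=1}^J\big[1-\chi_l(s)(1-\Psi(a_l))\big],\\
F_{u,z}(x)&=A\big(s-2\vartheta(s)\Gamma(x)\big)+\frac14\sum_{p=0}^3\sqrt{1+\|y_p\|^2}\\
&\quad-\sum_{k=0}^{J-1}\chi_k(s)\Psi(2a_k)\big(3+a_{k-1}+a_k+\ip{z_{k+1}}{\rho_{k+1}}\big).
\end{align*}
The function decreases in $s$ inside the valley $\Gamma=1$ and increases in $s$ where $\Gamma=0$. Following
the valley past $s=j$ requires alignment with $u_j$. The vector $z_j$ serves as a hint for $u_j$.

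\begin{lemma}[Geometry]\label{lem:geo}
There are absolute constants $C_1\ge1$ and $c_0\in(0,\frac14]$ such that the following hold.
\begin{itemize}
\item[(a)] If $\|u_j\|\le1$ and $\|z_j\|\le4/\gamma$ for all $j$, then the gradient and Hessian of
$F_{u,z}$ have norm at most $C_1/\gamma$.
\item[(b)] If $\|u_j\|=1$ and $\|z_j-u_j\|\le4c_0$ for all $j$, then $F_{u,z}(0)-\inf F_{u,z}\le C_1J$,
and $\|\nabla F_{u,z}(x)\|\ge1/16$ whenever $a_J\le1/8$.
\item[(c)] Let $F^{(j)}$ be $F_{u,z}$ with $u_j,\ldots,u_J$ replaced by zero. It does not depend on
$z_{j+1},\ldots,z_J$. Where $a_l\le1/8$ for all $l\ge j$, it has the same value and gradient as
$F_{u,z}$. Where $a_{j-1}\le1/8$, its value and gradient do not depend on $z_j$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: regularity and locality.}
At each $s$, all but at most two of the $\chi_k$ vanish together with their derivatives. The map $\rho$ and
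its first two derivatives are bounded by absolute constants, and $\nabla\sqrt{1+\|y\|^2}=\rho(y)$. For
$s\le0$ we have $\Gamma=1$, so the first term of $F_{u,z}$ equals $-As$. For $s\ge0$ that term is at least
$-2A(J+1)$, and its first two derivatives are $\cO(J)$. The last sum and its first two derivatives are
$\cO(1+\max_j\|z_j\|)$. This proves (a) and the gap bound in (b). Part (c) holds because $\Psi$ and $\Psi'$
vanish on $(-\infty,\frac14]$.

Replacing $z$ by $u$ changes the gradient by $\cO(\max_j\|z_j-u_j\|)$. For small $c_0$, it remains to show
that $\|\nabla F_{u,u}(x)\|\ge1/8$ when $a_J\le1/8$. At such a point, $\Gamma>0$ forces $\chi_J(s)<1$ and
hence $s<J-\frac12$.

\emph{Step 2: the case $\Gamma\in\{0,1\}$.}
Here $\Gamma$ is extremal, so $\partial_s\Gamma=0$. The first term has $s$-derivative $\pm A$. The last sum
has $s$-derivative at most $12\|\chi'\|_\infty$ in absolute value. Thus $|\partial_sF_{u,u}|\ge1$.

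\emph{Step 3: the case $0<\Gamma<1$.}
Now $0<s<J-\frac12$, and some $l\ge1$ has $\chi_l(s)>0$ and $a_l<\frac12$. Let $k\in\{0,\ldots,J-1\}$ be an
integer nearest to $s$. Then $\chi_k(s)=1$ and $|l-k|\le1$. Since $\Gamma>0$, we have $a_k>\frac14$, so
$\Psi(2a_k)=1$.

Regard $F_{u,u}$ as a function of $s$, the $a_j$, and the norms $\|y_p\|$. Every term is nonincreasing in
$a_l$, and the $k$th term of the last sum contributes at most $-1$ to the derivative. So
$\beta:=-\partial F_{u,u}/\partial a_l\ge1$. Only the four indices
$\lfloor s\rfloor-1,\ldots,\lfloor s\rfloor+2$ occur at this $s$, and they use different blocks. Put
$\omega=\sqrt{1-\|\rho_l\|^2}$. The Jacobian of $\rho$ in block $l\bmod4$ is $\omega(I-\rho_l\rho_l^\top)$,
so the gradient in that block is $g=-\beta\omega(u_l-a_l\rho_l)+\rho_l/4$. Therefore
\[
\ip g{u_l}=-\beta\omega(1-a_l^2)+\frac{a_l}4,\qquad
\ip g{\rho_l}=-\beta\omega^3a_l+\frac{\|\rho_l\|^2}4.
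\]
If $a_l<-\frac12$, the second identity gives $\|g\|\ge\|\rho_l\|/4\ge\frac18$. If $|a_l|\le\frac12$ and
$\beta\omega\ge\frac12$, the first gives $\ip g{u_l}\le-\frac14$. If $|a_l|\le\frac12$ and
$\beta\omega<\frac12$, then $\omega<\frac12$, and the second gives
$\ip g{\rho_l}\ge-\frac1{16}+\frac3{16}=\frac18$.
\end{proof}

\section{Reduction to one stage}
\subsection{Random data}
Set
\[
\gamma=\frac{32C_1\alpha}G,\qquad J=\Big\lfloor\frac{L\Delta}{32C_1G\alpha}\Big\rfloor,\qquad
h=\min\{1,c_0\gamma\sqrt n\}.
\]
For large $C$, the hypotheses give $1\le J\le1/\gamma$ and $nN\ge(c_0\gamma)^{-2}$. They also make
$\gamma^2\Lambda_0$ and $\Lambda_0/m$ as small as we wish. We may assume $K\le\cK$, so that
$\log(20K+2)=\cO(\Lambda_0)$.

Split the nodes into groups $1$ and $2$, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Put $e_1=1$ and
$e_2=-\lfloor n/2\rfloor/\lceil n/2\rceil\in[-1,-\frac12]$. Independently for each \emph{stage}
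$j=1,\ldots,J$, draw independent standard Gaussian vectors $U,\Theta,O_i,X_{ir}$ in $\R^m$. For node $i$ in
group $g$, let
\[
Z_{ir}=\gamma U+e_g\Theta+hO_i+X_{ir},\qquad
u_j=\frac U{\|U\|},\qquad z_j^{ir}=\frac{\clip_{4\sqrt m}(Z_{ir})}{\gamma\sqrt m}.
\]
The record losses are
\[
\ell_{ir}(x)=\frac{32\alpha G}L\,F_{u,z^{ir}}(Lx/G).
\]
By Lemma~\ref{lem:geo}(a), they always satisfy Assumption~\ref{as:loss}, as do the losses built from any
$F^{(j)}$. Below, the $a_l$ of a query point $x$ are evaluated at $Lx/G$ with the true $u_l$.

Since $F_{u,z}$ is affine in $z$, the objective $f$ has the same form with the average hints $\bar z_j$.
The offsets $e_g\Theta$ cancel in this average. If nothing is clipped, $\bar z_j$ equals $U/\sqrt m$ plus a
centered Gaussian vector with coordinate variance $(h^2/n+1/(nN))/(\gamma^2m)\le2c_0^2/m$. Gaussian
concentration and a union bound show that, with probability at least $0.99$, nothing is clipped and
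$\|\bar z_j-u_j\|\le4c_0$ for all $j$. On this event, Lemma~\ref{lem:geo}(b) shows that
Assumption~\ref{as:gap} holds and that every point with $\|\nabla f\|\le\alpha$ has $a_J>1/8$.

\subsection{A stopped protocol}
List all query points in order of time, and append the output. Let $\sigma_j$ be the position of the first
point with $a_l>1/8$ for some $l\ge j$. Thus $1=\sigma_0\le\sigma_1\le\cdots\le\sigma_J$. By Markov's
inequality, $\sigma_J\le20K+1$ with probability at least $0.99(\frac12-\frac1{20})>0.4$. On that event, at
least half of the increments are at most $40K/J$. Hence we can fix $j$ such that
\begin{equation}\label{eq:fast}
\Pr\big[\sigma_j\le20K+1,\ \sigma_j-\sigma_{j-1}\le40K/J\big]\ge0.2.
\end{equation}
From now on, $U,\Theta,O_i,X_{ir},Z_{ir}$ belong to this stage.

Run the protocol with the same coins on the losses built from $F^{(j)}$. Call this the \emph{truncated run},
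and let $\Pi$ be its transcript. By Lemma~\ref{lem:geo}(c), it produces the same points as the original run
up to and including position $\sigma_j$. Say that a record is \emph{read} the first time it is queried at a
point with $a_{j-1}>1/8$. Until then, its vector $Z_{ir}$ has no effect on the run. At most
$\sigma_j-\sigma_{j-1}$ records are read before position $\sigma_j$.

We wish to halt after few records are read, but no node knows the global count. We therefore halt at random.
Let $B=\max\{1,80K/J\}$, and let each node secretly mark each of its records independently with probability
$1/B$. In the \emph{stopped run}, a node that reads a marked record immediately posts ``stop'', and the run
ends. Let $\kappa$ be the turn in which this happens, with $\kappa=R+1$ if it never does. The stopped
transcript is $\Pi'=(\kappa,\Pi_{<\kappa})$. If $\mathcal R_i$ is the set of records that node $i$ reads in the
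stopped run, comparison with a geometric variable gives
\begin{equation}\label{eq:reads}
\sum_i\E|\mathcal R_i|\le B.
\end{equation}
Note that $\Pi$ is private, while $\Pi'$ need not be.

Given the event in~\eqref{eq:fast}, the stopped run reaches position $\sigma_j$ with probability at least
$1/2$. For a uniform unit vector $u$ and a fixed $v$ with $\|v\|\le1$,
\begin{equation}\label{eq:cap}
\Pr[\ip uv>1/8]\le e^{-m/128}.
\end{equation}
The truncated run is independent of $u_{j+1},\ldots,u_J$. So the probability that one of its first $20K+1$
points has $a_l>1/8$ for some $l>j$ is at most $J(20K+1)e^{-m/128}\le0.02$. Define the \emph{list} of a group
to be its first $\lfloor20K\rfloor+1$ query points in the stopped run, together with the output if there is
one. We conclude that, for one of the two groups,
\begin{equation}\label{eq:hit}
\Pr[\text{its list contains a point with }a_j>1/8]\ge0.04.
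\end{equation}
Call this group $g$. Call the other group $g'$, and its members \emph{senders}.

\section{Information bounds}
Let $Y=\gamma U+e_g\Theta$, and let $\cS$ consist of $Y$ and all variables of the stages before $j$. The
\emph{input} of node $i$ consists of $O_i$, $(X_{ir})_r$, its coins, and its marks. We use the standard product
property of protocols: if inputs are independent, and each message is a function of its sender's input and of
earlier messages, then the inputs remain independent given any prefix of the transcript. Given $(U,\cS)$, this
applies to both the truncated and the stopped run.

Let $\cG$ be the $\sigma$-field generated by $(U,\cS,\Pi')$. For each sender $i$, define
\[
\phi_i=\E\Big[\sum_rX_{ir}\,\Big|\,\cG\Big],\qquad\text{and put}\qquad
\cI=\sum_{i\text{ sender}}\E\|\phi_i\|^2.
\]
Given $(U,\cS)$ and $(Z_{ir})_r$, both $\sum_rX_{ir}$ and $O_i/h$ have conditional mean
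$\sum_r(hO_i+X_{ir})/(1+Nh^2)$. This vector is also the score of $(Z_{ir})_r$ with respect to their common
mean. Furthermore, changing $X_{ir}$ affects neither the event $r\notin\mathcal R_i$ nor the value of $\Pi'$ on
that event. Hence
\begin{equation}\label{eq:phi}
\phi_i=\frac1h\E[O_i\mid\cG]=\E\Big[\sum_{r\in\mathcal R_i}X_{ir}\,\Big|\,\cG\Big].
\end{equation}

\begin{lemma}[Information needed]\label{lem:need}
$\cI\ge cm/\gamma^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: from alignment to mutual information.}
Given $\cS$, view group $g$ as one party and the senders, together with $U$, as another. The data of group $g$
involve $U$ only through $Y$. By the product property, the list of group $g$ is therefore independent of $U$
given $(\cS,\Pi')$. Its mutual information with $U$ is at most $I(U;\cS,\Pi')$. If the list were independent of
$U$, then by~\eqref{eq:cap} the event in~\eqref{eq:hit} would have probability at most $(20K+2)e^{-m/128}$. Data
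processing for relative entropy gives
\[
I(U;\cS,\Pi')\ge0.04\Big(\frac m{128}-\log(20K+2)\Big)-\log2\ge cm.
\]
On the other hand, $I(U;\cS)=\frac m2\log(1+\gamma^2/e_g^2)\le2\gamma^2m$. Since $\gamma$ is small,
$I(U;\Pi'\mid\cS)\ge cm$.

\emph{Step 2: from mutual information to scores.}
Given $\cS$, the transcript $\Pi'$ depends on $U$ only through the senders' vectors $Z_{ir}$. Their mean is
$\gamma'U+(e_{g'}/e_g)Y$, where $\gamma'=\gamma(1-e_{g'}/e_g)\le3\gamma$. The score of $\Pi'$ with respect to $U$
is the conditional expectation of the score of these vectors, namely $\gamma'\sum_i\phi_i$.

The law $\nu$ of $U$ given $\cS$ is Gaussian with covariance at most $I_m$. For such a law, the logarithmic
Sobolev inequality~\cite{gross} states that
$\mathrm{KL}(\pi\|\nu)\le\frac12\E_\pi\|\nabla\log(d\pi/d\nu)\|^2$. Apply it to the posterior $\pi$ of $U$ given
$(\cS,\Pi')$, and average:
\[
I(U;\Pi'\mid\cS)\le\frac92\gamma^2\,\E\Big\|\sum_i\phi_i\Big\|^2.
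\]
For $i\ne i'$, the product property gives $\E\ip{\phi_i}{\phi_{i'}}=\E\ip{\sum_rX_{ir}}{\sum_rX_{i'r}}=0$. The
right side is thus $\frac92\gamma^2\cI$.
\end{proof}

\begin{lemma}[Information per record read]\label{lem:info}
The following bounds hold with absolute constants.
\begin{itemize}
\item[(a)] $\cI\le mB$.
\item[(b)] $\cI=\cO\big(\sqrt{\Lambda_0m}\,B/h+ne^{-m/2}/h^2\big)$.
\item[(c)] If $h=1$, then $\cI=\cO\big(\sqrt{\Lambda_0}\,N\varepsilon B+m\Lambda_0\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: sampling.}
Each $X_{ir}$ is a fresh standard Gaussian vector at the moment it is read. Hence
$\E\|\sum_{r\in\mathcal R_i}X_{ir}\|^2=m\E|\mathcal R_i|$. Jensen's inequality, \eqref{eq:phi}, and
\eqref{eq:reads} give (a).

\emph{Step 2: tracing.}
Let $\Pi^{ir}$ be the transcript of the truncated run after $X_{ir}$ is replaced by an independent copy. Then
$(U,\cS,\Pi^{ir})$ has the same law as $(U,\cS,\Pi)$ and is independent of $X_{ir}$. A replacement is two
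adjacency steps. So, for fixed values of all the Gaussian vectors, the laws of $\Pi$ and $\Pi^{ir}$ satisfy the
DP inequality in both directions with parameters $(2\varepsilon,4\delta)$.

On $\{\kappa=k\}$, write $\phi_i/\|\phi_i\|=v_{ik}(U,\cS,\Pi_{<k})$, where $v_{ik}$ is a fixed measurable function
with values in the unit ball. Let $H_{ir}=\max_{k\le R+1}\ip{X_{ir}}{v_{ik}}$. This variable involves $\Pi$ but not
the stopping index, so privacy gives, for $\tau>0$,
\[
\Pr[H_{ir}>\tau]\le e^2(R+1)e^{-\tau^2/2}+4\delta.
\]
Choose $\tau^2=2\log(2e^2(R+1)n^2N^2m)=\cO(\Lambda_0)$. The right side is then at most $1/(n^2N^2m)$. Since
$H_{ir}\le\|X_{ir}\|$, Cauchy--Schwarz gives $\E(H_{ir}-\tau)_+\le1/(nN)$. By~\eqref{eq:phi} and~\eqref{eq:reads},
\[
\sum_i\E\|\phi_i\|=\sum_i\E\sum_{r\in\mathcal R_i}\ip{X_{ir}}{v_{i\kappa}}\le\tau B+1\le2\tau B.
\]
For $t,M\ge0$ we have $t^2\le2Mt+(t-M)_+^2$. Therefore, for every $M\ge0$,
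\begin{equation}\label{eq:split}
\cI\le4M\tau B+\sum_i\E(\|\phi_i\|-M)_+^2.
\end{equation}
It remains to show that a single node rarely contributes a score of norm above a suitable $M$.

\emph{Step 3: the limit imposed by heterogeneity.}
The bound $\Pr[\|O_i\|>\sqrt m+t]\le e^{-t^2/2}$ gives
\begin{equation}\label{eq:tail}
\E(\|O_i\|-2\sqrt m)_+^2\le2e^{-m/2}.
\end{equation}
Take $M=2\sqrt m/h$ in~\eqref{eq:split}. By~\eqref{eq:phi} and Jensen's inequality, each term of the last sum is at
most $2e^{-m/2}/h^2$. This proves (b).

\emph{Step 4: the limit imposed by privacy, without stopping.}
Now let $h=1$ and $M=3N\varepsilon$. Let $\cF_k$ be generated by $(U,\cS,\Pi_{<k})$, and consider the martingale
\[
\psi_{ik}=\E[O_i\mid\cF_k]=\E\Big[\sum_rX_{ir}\,\Big|\,\cF_k\Big],\qquad k\le R+1.
\]
Write $\psi=\psi_{i,R+1}$ and $p=\Pr[\|\psi\|>M]$. Let $v=\mathbf 1\{\|\psi\|>M\}\psi/\|\psi\|$, which is a function
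of $(U,\cS,\Pi)$. Put $S=\ip{X_{ir}}v$, and define $S'$ in the same way from $\Pi^{ir}$. Independence gives
$\E S'_+=\E S'_-=p/\sqrt{2\pi}$. Both variables are bounded in absolute value by $\|X_{ir}\|$, so privacy gives
\[
\E S_+\le e^{2\varepsilon}\E S'_++4\delta\sqrt m,\qquad
\E S_-\ge e^{-2\varepsilon}\E S'_--4\delta\sqrt m.
\]
As $\varepsilon\le1$, it follows that $\E S\le3\varepsilon p+8\delta\sqrt m$. Summing over $r$ yields
$\E\ip\psi v\le Mp+8N\delta\sqrt m$, that is, $\E(\|\psi\|-M)_+\le8N\delta\sqrt m$. Apply
$t^2\le4\sqrt m\,t+(t-2\sqrt m)_+^2$ to $t=(\|\psi\|-M)_+$, and use Jensen's inequality and~\eqref{eq:tail}.
Doob's inequality for the submartingale $(\|\psi_{ik}\|-M)_+$ then gives
\begin{equation}\label{eq:doob}
\sum_i\E\max_k(\|\psi_{ik}\|-M)_+^2\le4n\big(32Nm\delta+2e^{-m/2}\big)=\cO(1).
\end{equation}

\emph{Step 5: the effect of stopping.}
The event $\{\kappa=k\}$ is an intersection $\bigcap_iE_{ik}$ over all nodes. Here $E_{ik}$ says that, in the
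truncated run, node $i$ reads no marked record before turn $k$, and reads one in turn $k$ if that turn is its own.
This event is determined by $\cF_k$ and the input of node $i$. Put $p_{ik}=\Pr[E_{ik}^c\mid\cF_k]$. By the product
property,
\[
\pi_k:=\Pr[\kappa=k\mid\cF_k]=\prod_i(1-p_{ik}).
\]
Since $\E[1/\pi_\kappa]=\sum_k\E[\mathbf 1\{\kappa=k\}/\pi_k]\le R+1$, Jensen's inequality gives
\begin{equation}\label{eq:ent}
\E\sum_ip_{i\kappa}^2\le\E\sum_ip_{i\kappa}\le\E\log(1/\pi_\kappa)\le\log(R+1).
\end{equation}
By the product property again, on $\{\kappa=k\}$ the law of node $i$'s input given $\cG$ is its law given $\cF_k$,
conditioned on $E_{ik}$. This conditioning moves the law by $p_{ik}$ in total variation. Write
$O_i=\clip_{2\sqrt m}(O_i)+O_i'$. It follows that
\[
\|\phi_i-\psi_{i\kappa}\|\le4\sqrt m\,p_{i\kappa}+\|\E[O_i'\mid\cG]\|+\max_k\|\E[O_i'\mid\cF_k]\|.
\]
By~\eqref{eq:tail} and Doob's inequality, the last two terms have second moment $\cO(e^{-m/2})$. Combining this
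with~\eqref{eq:doob} and~\eqref{eq:ent} gives $\sum_i\E(\|\phi_i\|-M)_+^2=\cO(m\Lambda_0)$. Substitution
in~\eqref{eq:split} proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Compare Lemmas~\ref{lem:need} and~\ref{lem:info}. Part (a) gives $B\ge c/\gamma^2>1$, so $K=JB/80$. The additive
terms in (b) and (c) are $e^{-m/2}\max\{n,(c_0\gamma)^{-2}\}$ and $m\Lambda_0$. For large $C$, both are an
arbitrarily small fraction of $m/\gamma^2$. Hence
\[
B\ge\frac c{\gamma^2},\qquad B\ge\frac{c\,h\sqrt m}{\gamma^2\sqrt{\Lambda_0}},\qquad
\text{and, if }h=1,\quad B\ge\frac{c\,m}{\gamma^2N\varepsilon\sqrt{\Lambda_0}}.
\]
Recall that $J/\gamma\ge cL\Delta/\alpha^2$, $1/\gamma\ge cG/\alpha$, and $m\ge cd$. If $h<1$, then
$h/\gamma=c_0\sqrt n$, and the first two bounds give
\[
K\ge\frac{cL\Delta}{\alpha^2\sqrt{\Lambda_0}}\Big(\frac G\alpha+\sqrt{nd}\Big).
\]
If $h=1$, the three bounds give
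\[
K\ge\frac{cL\Delta}{\alpha^2\sqrt{\Lambda_0}}\cdot\frac G\alpha\Big(1+\sqrt d+\frac d{N\varepsilon}\Big).
\]
In either case, \eqref{eq:K} shows that $K\ge c\,\cK/\sqrt{\Lambda_0}$.
\end{proof}

\end{document}
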